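\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}

\title{Competing with Every Fast-Mixing\\ Markov Random Field of Bounded Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Markov random fields (MRFs) on which Gibbs sampling mixes quickly form a natural tractable family. Existing projection algorithms reach only a convex part of this family, cut out by a sufficient condition for mixing. This paper shows that no such condition is needed. Given samples from an arbitrary distribution $p$, a polynomial-time algorithm returns an efficient sampler $Q$ for which $\KL(p\|Q)$ is at most $\epsilon$ more than the divergence of the best bounded-width MRF whose Gibbs sampler mixes in $O(n\log n)$ steps under every conditioning. The graph is unknown, degrees may be unbounded, and interactions may have any fixed order. The algorithm never tests whether a chain mixes, and the chains it runs may mix slowly.
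\end{abstract}

\section{Introduction}

A common response to the intractability of graphical models is to fix a tractable family and look for its member closest to a target $p$. For trees, Chow and Liu \cite{CL} solved this problem in the divergence $\KL(p\|\cdot)$. Their algorithm is efficient, finds the graph, and assumes nothing about $p$.

Domke and Liu \cite{DL,LD} proposed to define tractability by the mixing time of Gibbs sampling. In \cite{LD} they bound the dependency matrix of a pairwise MRF and project onto the convex set on which a norm of this bound is below one. Domke \cite{D15} showed that likelihood can be maximized efficiently over any convex fast-mixing set that has a projection algorithm. These sets are conservative, and the experiments of \cite{LD} work better with a radius of $2.5$, where the guarantee is lost. Sharper conditions cannot close the gap, because an average of fast-mixing parameters can mix exponentially slowly (Section \ref{sec:main}).

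Other learning algorithms handle larger families by restricting the data. Bounded-width models can be learned from their own samples \cite{KM}, and for several fast-mixing families one can learn a sampler in this way \cite{AJKPV,KLV}. Under Dobrushin's condition, a small fraction of corrupted samples can be tolerated \cite{DKSS}. The bounds of \cite{AKN} allow misspecification, but depend on the sup norms of the omitted factors, and the resulting model need not be tractable. None of these results competes with the best fast-mixing model for general data, which may be at divergence of order $n$ from every such model.

The main contribution of this paper is a guarantee of the Chow--Liu type for the whole fast-mixing family of bounded width (Section \ref{sec:main}). The leading constant is one, and the additive error $\epsilon$ is in the total divergence over all $n$ variables. The output is a sampler, and is not itself an MRF. The proof has two parts. Section \ref{sec:approx} obtains a leading constant close to one, by tracking conditional distributions with a chain that need not mix and correcting its errors by regression. Section \ref{sec:exact} removes the remaining loss: contrastive divergence moves the data, at no cost in likelihood, until a gain is available that pays for it. Both parts use the block sampler of Section \ref{sec:block}.

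\section{Notation}

Fix an alphabet size $q\ge2$, an order $r\ge2$, a width $\lambda\ge1$ and a mixing constant $\chi\ge2$. The letter $C$ denotes positive constants that depend only on these four numbers and may change from line to line. An MRF on $[q]^n$ is
\[
\mu_\theta(x)\propto\exp\Big(\sum_{A}\theta^A(x_A)\Big)=\exp(\theta\cdot f(x)),
\]
where $A$ ranges over all nonempty subsets of $[n]$ of size at most $r$, and $f$ lists the indicators of their configurations. Put $w_A=\max|\theta^A|$ and, for $j\ne l$, $w_{jl}=\sum_{A\ni j,l}w_A$. The parameters of \emph{width} at most $\lambda$ form the polytope
\[
\Theta=\Big\{\theta:\ \sum_{A\ni j}w_A\le\lambda\ \text{ for all }j\Big\}.
\]
Since $\lambda$ is arbitrary, $\Theta$ includes low-temperature models. For $\theta\in\Theta$ we have $\sum_l w_{jl}\le r\lambda$ and $|\theta\cdot f|\le\lambda n$. Each value of a variable has probability at least $b=e^{-2\lambda}/q$, conditionally on any other variables. Hence the divergence of any law from $\mu_\theta$, or from a conditional of it with the same support, is at most $Cn$.

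A \emph{pinning} $c$ assigns values to some variables and leaves a set $F$ of $N$ variables free. A \emph{law on $c$} is a distribution on the configurations that agree with $c$, and $\mu_{\theta,c}$ is $\mu_\theta$ conditioned on $c$. For a law $\sigma$, we write $\sigma h$ for the mean of a function $h$, $\sigma P$ for its image under a kernel $P$, and $\sigma_U$ for its marginal on a set $U$. The vector $e(z)\in\{0,1\}^{n\times q}$ has entries $1[z_j=a]$, so $\sigma e$ lists the univariate marginals. We write $z^{j\to a}$ for $z$ with $z_j$ replaced by $a$. Unmarked norms are Euclidean or spectral. Running times count operations on real numbers.

\section{Background Theory on Rapid Mixing}

\begin{defn}
\textbf{Gibbs sampling} on $\mu_{\theta,c}$ repeatedly picks a uniformly random free variable and redraws it given the rest. Its \textbf{mixing time} $\tau(\epsilon)$ is the first time at which it is within $\epsilon$ of $\mu_{\theta,c}$ in total variation from every start.
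\end{defn}

\begin{defn}
The \textbf{fast-mixing family} $\cF$ consists of all $\theta\in\Theta$ such that $\tau(\epsilon)\le\chi N\log(N/\epsilon)$ for every pinning with $N\ge1$ and every $\epsilon\le1/4$.
\end{defn}

This is the form of mixing bound that \cite{LD} derives from a matrix norm condition \cite{DGJ}. Here it is taken as the definition. The relaxation time satisfies $\tau(\epsilon)\ge(t_{\rm rel}-1)\log\frac1{2\epsilon}$ \cite[Ch.~12]{LP}, so letting $\epsilon\to0$ gives $t_{\rm rel}\le(\chi+1)N$. The Poincar\'e inequality for linear functions of $e$ then gives, for $\theta\in\cF$,
\begin{equation}\label{eq:cov}
\Cov_{\mu_{\theta,c}}(e)\preceq(\chi+1)I\qquad\text{for every pinning }c.
\end{equation}
This property is spectral independence \cite{ALO}, and the implication is due to \cite{AJKPV}. It is the only consequence of fast mixing that we use. We also need one result about dependency matrices.

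\begin{thm}[{\cite[Theorem 2]{Marton}}]\label{thm:marton}
Let $\pi$ be a law on a finite product space, with all probabilities $\pi(z_j|z_{-j})$ at least $b'>0$. Let $R_{jl}$ bound the total variation change in $\pi(\cdot|z_{-j})$ caused by changing $z_l$, with $R_{jj}=0$. If $\|R\|<1$, then every law $\sigma$ satisfies
\[
\KL(\sigma\|\pi)\le\frac{2}{b'(1-\|R\|)^2}\sum_j\E_\sigma\KL\big(\sigma(\cdot|z_{-j})\,\|\,\pi(\cdot|z_{-j})\big).
\]
\end{thm}

From now on, fix any $\theta^*\in\cF$ and write $\mu=\mu_{\theta^*}$ and $\mu_c=\mu_{\theta^*,c}$. The algorithms do not depend on $\theta^*$.

\begin{lem}\label{lem:ent}
There is a constant $C_0$ such that, for every pinning $c$ and law $\sigma$ on $c$:
\begin{enumerate}
\item[(a)] $\|\sigma e-\mu_ce\|^2\le C\,\KL(\sigma\|\mu_c)$.
\item[(b)] If $B$ is a uniform subset of $F$ of size $\ell\ge C_0$, then
\[\E\,\KL(\sigma_{B^c}\|(\mu_c)_{B^c})\le\big(1-(\ell/N)^{C_0}\big)\KL(\sigma\|\mu_c).\]
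\item[(c)] $\KL(\sigma\|\mu_c)\le C\sum_{j\in F}\E_\sigma\KL\big(\sigma(\cdot|z_{-j})\,\|\,\mu(\cdot|z_{-j})\big)$.
\end{enumerate}
\end{lem}

For bounded-degree spin systems these inequalities are known \cite{CLV,BCCPSV}. The Appendix proves them in our setting from (\ref{eq:cov}). Part (c) shows that a Gibbs step contracts divergence by a factor $1-1/(CN)$. Within $\Theta$, therefore, (\ref{eq:cov}) is equivalent to membership in $\cF$, up to the value of $\chi$.

\section{Projection onto the Fast-Mixing Family}\label{sec:main}

\begin{thm}\label{thm:main}
Fix $q,r,\lambda,\chi$. There is an algorithm that takes $\epsilon,\gamma\in(0,1)$ and independent samples from an arbitrary distribution $p$ on $[q]^n$, and outputs a sampler for a distribution $Q$ such that, with probability at least $1-\gamma$,
\[
\KL(p\|Q)\le\inf_{\theta\in\cF}\KL(p\|\mu_\theta)+\epsilon .
\]
The number of samples, the expected running time of the algorithm, and the expected time to draw exactly from $Q$ are polynomial in $n$, $1/\epsilon$ and $\log(1/\gamma)$.
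\end{thm}

The proof occupies Sections \ref{sec:block}--\ref{sec:exact}, with the proofs of two further lemmas deferred to the Appendix. For suitable $\chi$, the family $\cF$ contains every model of width at most $\lambda$ from each of the following classes.
\begin{itemize}
\item The norm balls of \cite{LD} of any fixed radius below one, by \cite{DGJ}.
\item Ising models whose interaction matrix has its spectrum in an interval of fixed length below one \cite{EKZ}. Their dependency matrices can have norm far above one.
\item Zero-field ferromagnetic Ising models, on any graph, whose covariance matrix has bounded norm. Pinning keeps their covariances nonnegative and cannot increase them \cite{DSS}, so (\ref{eq:cov}) holds.
\end{itemize}
The last class includes the complete $d$-ary tree with coupling $\beta$ when $1/d<\tanh\beta<1/\sqrt d$. There, the correlations with the root sum to a positive power of $n$. So $\cF$ reaches beyond the range in which influences are summable.

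The family is also far from convex. An Ising model with coupling $\beta=2$ on a perfect matching lies in $\cF$ once $\lambda$ and $\chi$ are large enough. The average of these parameters over all perfect matchings is a low-temperature Curie--Weiss model, which mixes exponentially slowly \cite[Ch.~15]{LP}. Thus no convex set of polynomially mixing parameters contains $\cF$.

Finally, the mixing hypothesis cannot be dropped. Under a Diffie--Hellman assumption, Risteski and Vuong \cite{RV} show that no efficient algorithm learns a sampler for all Ising models of a certain constant width. So Theorem \ref{thm:main} would fail with $\Theta$ in place of $\cF$, even for well-specified data.

\section{Block Gibbs Sampling with Arbitrary Parameters}\label{sec:block}

Let $\eta=1/(4r\lambda e^{2\lambda})$, $m=\lfloor\eta n\rfloor$ and $\rho=(\eta/2)^{C_0}$. We assume that $m\ge\max(C_0,\eta n/2)$. Otherwise $n$ is bounded, and Theorem \ref{thm:main} follows by mixing the empirical distribution with weight $\epsilon/4$ of the uniform one.

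\begin{lem}\label{lem:sampler}
For $\theta\in\Theta$ and $B\subseteq[n]$, one can draw exactly from $\mu_\theta(z_U|z_{U^c})$, for any $U\subseteq B$ and $z_{U^c}$, in expected time at most a number $t_\theta(B)$. The average of $t_\theta(B)$ over all sets of size $m$ is polynomial in $n$, uniformly in $\theta$.
\end{lem}

The proof is in the Appendix. Every block used below is marginally a uniform $m$-subset of $[n]$, independent of the parameter, so the lemma applies.

For $\theta\in\Theta$ and a pinning $c$ with $N\ge m$, let $P=P_{\theta,c}$ pick a uniform $m$-subset $B$ of $F$ and redraw $z_B$ from $\mu_\theta(\cdot|z_{B^c})$. This kernel is reversible for $\mu_{\theta,c}$ and may mix slowly. Put $g=\log(\mu_\theta/\mu)$, which equals $(\theta-\theta^*)\cdot f$ up to a constant. For a law $\sigma$ on $c$, with $z\sim\sigma$ independent of $B$, define
\[
G(\sigma)=\E\,\KL\big(\mu_\theta(\cdot|z_{B^c})\,\|\,\mu(\cdot|z_{B^c})\big),\qquad
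\Gamma(\sigma)=\E\log\frac{\mu_\theta(z_B|z_{B^c})}{\mu(z_B|z_{B^c})}.
\]
Both are linear in $\sigma$. The first is the error made by updating with $\theta$ in place of $\theta^*$. The second is the likelihood gained by predicting a block with $\theta$ in place of $\theta^*$. By part (b) below, they are equal when the update preserves the mean of $f$.

\begin{lem}\label{lem:step}
For every law $\sigma$ on $c$:
\begin{enumerate}
\item[(a)] $\KL(\sigma P\|\mu_c)\le(1-\rho)\KL(\sigma\|\mu_c)+G(\sigma)$.
\item[(b)] $G(\sigma)=\Gamma(\sigma)+(\sigma P-\sigma)g$, and $\Gamma(\sigma)\le\KL(\sigma\|\mu_c)$.
\item[(c)] $\KL(\sigma P\|\mu_c)\le\KL(\sigma\|\mu_c)+(\sigma P-\sigma)g$.
\end{enumerate}
\end{lem}

\begin{proof}
By convexity and the chain rule, $\KL(\sigma P\|\mu_c)\le\E\,\KL(\sigma_{B^c}\|(\mu_c)_{B^c})+G(\sigma)$. Lemma \ref{lem:ent}(b) gives (a).

The logarithm in $\Gamma$ is $g(z)$ minus a function of $(B,z_{B^c})$. Its mean is $\Gamma(\sigma)$ before the update and $G(\sigma)$ after it, which gives the identity in (b). Also $\Gamma(\sigma)\le\E\,\KL(\sigma(\cdot|z_{B^c})\|\mu(\cdot|z_{B^c}))\le\KL(\sigma\|\mu_c)$.

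Part (c) follows from $\KL(\sigma P\|\mu_{\theta,c})\le\KL(\sigma\|\mu_{\theta,c})$ and the identity
\begin{equation}\label{eq:change}
\KL(\sigma\|\mu_c)=\KL(\sigma\|\mu_{\theta,c})+\sigma g-\log\frac{\mu_\theta(c)}{\mu(c)}.\qedhere
\end{equation}
\end{proof}

Terms such as $(\sigma P-\sigma)g$ have the form $(\theta-\theta^*)\cdot v(\theta)$, where $v(\theta)$ can be estimated by simulation. Online gradient descent \cite{Z} makes them small for all $\theta^*$ at once, even when $v$ is not a gradient.

\begin{lem}\label{lem:ogd}
Let $\mathcal K$ be $\Theta$, or a product of $\ell_1$ balls of polynomial dimension and diameter. Suppose that for each $\theta\in\mathcal K$ we can draw an unbiased estimate of a vector $v(\theta)$, with entries bounded by $C$. With $\mathrm{poly}(n/\xi)$ draws and time, one can produce a random $\theta\in\mathcal K$ such that $\E[(\theta-\theta')\cdot v(\theta)]\le\xi$ for every fixed $\theta'\in\mathcal K$.
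\end{lem}

\begin{proof}
Let $\theta_{k+1}$ be the Euclidean projection of $\theta_k-h\hat v_k$ onto $\mathcal K$, where $\hat v_k$ estimates $v(\theta_k)$. This is a convex quadratic program of polynomial size, and
\[
2h(\theta_k-\theta')\cdot\hat v_k\le\|\theta_k-\theta'\|^2-\|\theta_{k+1}-\theta'\|^2+h^2\|\hat v_k\|^2 .
\]
Sum over $h^{-2}$ steps and return a uniformly random iterate. The expectation is then at most $h\cdot\mathrm{poly}(n)$.
\end{proof}

\section{Approximate Projection}\label{sec:approx}

This section generates all but $m$ of the variables one at a time, in random order as in \cite{UML}. Let $X\sim p$, let $i_1,\dots,i_n$ be an independent uniform ordering of $[n]$, and let $S=\{i_1,\dots,i_{n-m}\}$. Write $K=\KL(p\|\mu)$.

\begin{thm}\label{thm:approx}
With $\mathrm{poly}(n/\epsilon)$ samples and expected time, one can construct a procedure $Q'$ that, given the ordering, generates $x_S$ in expected polynomial time. Its loss $\E[-\log Q'(X_S|i_1,\dots,i_n)]$ is at most a number $\cL'$, which is the mean of a variable in $[0,Cn]$ that can be sampled efficiently given $X$. On average over the construction,
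\[
\E\,\cL'\le\E[-\log\mu(X_S)]+\rho K+\epsilon .
\]
\end{thm}

\subsection{Tracking the Conditional Distributions}

Let $c_s$ pin $i_1,\dots,i_s$ to their values in $X$, and let $F_s$ be its free set. Conditioning on $c_s$ includes conditioning on the order of these $s$ variables. We maintain a hidden state $Z_s$ that agrees with $c_s$. It starts from an independent data point $Z_0\sim p$, as in \cite{Hinton,KLV}. Given parameters $\theta_s\in\Theta$ for $0\le s<n-m$ and a run length $L$, write $i=i_{s+1}$ and set
\begin{equation}\label{eq:track}
\nu_s=\frac1L\sum_{t=1}^LP_{\theta_s,c_s}^{\,t}(Z_s,\cdot),\qquad Z_{s+1}\sim\nu_s(\cdot\,|\,z_i=X_i).
\end{equation}
The last block of a run contains $i$ with probability at least $m/n$, so $\nu_s(z_i=a)\ge b\eta/2$ for all $a$. The conditioning can therefore be done by rejection. Given $c_s$, the state $Z_s$ is independent of the rest of $X$ and of the ordering. Define
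\[
W_s=\E\big[\KL(\nu_s\|\mu_{c_s})+G(\nu_s)\big],
\]
where $G$ refers to $\theta_s$ and $c_s$, and the parameters are held fixed.

\begin{lem}\label{lem:track}
With $\mathrm{poly}(nL/\xi)$ samples and expected time, one can choose the $\theta_s$ so that
\[
\frac1n\sum_s\E\,W_s\le C(K+n\xi+n/L).
\]
\end{lem}

\begin{proof}
First fix the parameters. Let $\sigma_s$ be the law of $Z_s$ given $c_s$, and let $D_s=\E\,\KL(\sigma_s\|\mu_{c_s})$, so that $D_0=K$. With $g=\log(\mu_{\theta_s}/\mu)$ and $P=P_{\theta_s,c_s}$, put
\[
a_s=\E[\nu_sg-g(Z_s)],\qquad a_s'=\E[g(Z_{s+1})-g(Z_s)].
\]

\emph{Bounding $W_s$.} Parts (b) and (c) of Lemma \ref{lem:step} give
\[G(\sigma_sP^t)\le\KL(\sigma_s\|\mu_{c_s})+(\sigma_sP^{t+1}-\sigma_s)g.\]
The oscillation of $g$ is at most $Cn$, so averaging over $t$ gives $\E\,G(\nu_s)\le D_s+a_s+Cn/L$. Next sum part (a) over the laws $P^t(Z_s,\cdot)$ for $1\le t\le L$. By convexity, $\rho\,\KL(\nu_s\|\mu_{c_s})\le G(\nu_s)+Cn/L$. Hence
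\begin{equation}\label{eq:W}
W_s\le\frac2\rho\,(D_s+a_s+Cn/L).
\end{equation}

\emph{Bounding $D_{s+1}$.} Let $\bar P=\frac1L\sum_{t=1}^LP^t$. Given $c_{s+1}$, compare the law of $(Z_s,Z_{s+1})$ with
\[
\mu_{\theta_s,c_s}(z)\,\bar P(z,z')\,1[z_i'=X_i]\,/\,\mu_{\theta_s}(X_i|c_s).
\]
This is a probability distribution whose second marginal is $\mu_{\theta_s,c_{s+1}}$. Data processing gives
\[
\KL(\sigma_{s+1}\|\mu_{\theta_s,c_{s+1}})\le\KL(\sigma_s\|\mu_{\theta_s,c_s})+\E_{Z_s}\log\frac{\mu_{\theta_s}(X_i|c_s)}{\nu_s(z_i=X_i)}.
\]
Apply (\ref{eq:change}) on both sides. The marginal probabilities under $\mu_{\theta_s}$ cancel, leaving
\[
D_{s+1}\le D_s+a_s'+\E\log\frac{\mu(X_i|c_s)}{\nu_s(z_i=X_i)}.
\]
Let $\bar p,\bar\mu,\bar\nu\in\mathbb R^q$ be the marginals of variable $i$ under $p(\cdot|c_s)$, $\mu_{c_s}$ and $\nu_s$. Put $k_s=\E\|\bar p-\bar\mu\|^2$. Pinsker's inequality and the chain rule give
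\begin{equation}\label{eq:ks}
\sum_sk_s\le2K .
\end{equation}
Since $\log x\le x-1$ and $\bar\nu_a\ge b\eta/2$,
\[
\sum_a\bar p_a\log\frac{\bar\mu_a}{\bar\nu_a}\le\sum_a\frac{(\bar p_a-\bar\nu_a)(\bar\mu_a-\bar\nu_a)}{\bar\nu_a}\le C\|\bar p-\bar\mu\|^2+C\|\bar\nu-\bar\mu\|^2 .
\]
Given $c_s$ and $Z_s$, the index $i$ is uniform among at least $m$ variables. So Lemma \ref{lem:ent}(a) gives $\E\|\bar\nu-\bar\mu\|^2\le CW_s/n$. For a constant $C_1$, we obtain
\begin{equation}\label{eq:D}
D_{s+1}\le D_s+a_s'+Ck_s+C_1W_s/n .
\end{equation}

\emph{Choosing the parameters.} With $\alpha=2(C_1+1)/\rho$, equations (\ref{eq:W}) and (\ref{eq:D}) give
\[
D_{s+1}+\frac{W_s}n\le\Big(1+\frac\alpha n\Big)D_s+Ck_s+\frac CL+\Big(a_s'+\frac\alpha na_s\Big).
\]
The last bracket is $(\theta_s-\theta^*)\cdot v_s(\theta_s)$, where
\[
v_s(\theta_s)=\E\Big[f(Z_{s+1})-f(Z_s)+\frac\alpha n\big(\nu_sf-f(Z_s)\big)\Big].
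\]
Once the earlier parameters are fixed, simulating (\ref{eq:track}) on fresh data gives a bounded unbiased estimate of $v_s$. Choose $\theta_0,\theta_1,\dots$ in turn by Lemma \ref{lem:ogd}, so that each bracket has mean at most $\xi$. Take expectations and unroll the recursion, using (\ref{eq:ks}) and $(1+\alpha/n)^n\le e^\alpha$.
\end{proof}

\subsection{Local Correction}

Predicting with the marginals of $\nu_s$ would lose $CK$, with a large constant. Running the dynamics of $\mu$ from $\nu_s$ for a constant time would shrink this constant, but $\mu$ is unknown. The next lemma places the result of such a run, up to a small relative error, in a known linear space.

A \emph{$k$-local indicator} is a function of $(z,F)$ of the form $1[z_A=x_A,\ F\cap A=A']$ with $|A|\le k$. There are $O(n^k)$ of these.

\begin{lem}\label{lem:local}
For every $\delta>0$ there are $k,M\ge1$, depending only on $\delta,q,r,\lambda,\chi$, with the following property. For each $\theta\in\Theta$ there is a map $\Phi(z,F)\in\mathbb R^{n\times q}$, each entry of which is a combination of $k$-local indicators with coefficients of $\ell_1$ norm at most $M$, such that
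\[
\|\nu\Phi(\cdot,F)-\mu_ce\|^2\le\delta\big(\KL(\nu\|\mu_c)+G(\nu)\big)+Mn^4/L
\]
whenever $c$ has $N\ge m$ free variables, $z$ agrees with $c$, and $\nu=\frac1L\sum_{t=1}^LP_{\theta,c}^t(z,\cdot)$.
\end{lem}

The proof is in the Appendix. The map $\Phi$ depends on $\theta^*$, and is used only in the analysis.

\subsection{Regression}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
Choose the $\theta_s$ by Lemma \ref{lem:track}. Let $\phi_s$ be the vector of all $k$-local indicators at $(z,F_s)$, averaged over $L$ independent draws $z\sim\nu_s$. For each $s$ and $i$ we fit a matrix $\Lambda_{s,i}$ with $q$ rows, each of $\ell_1$ norm at most $M$. At step $s$, put $y=\Lambda_{s,i}\phi_s$ and $\hat y_a=\max(y_a,b/2)$, and predict variable $i$ by $Q_s(a)=\hat y_a/\sum_{a'}\hat y_{a'}$.

Let $\ell_0$ equal $-\log$ on $[b/2,\infty)$, continued to the left by its tangent line. The loss
\[
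\ell(y,a)=\sum_{a'}\hat y_{a'}-1+\ell_0(y_a)
\]
is convex and $C$-Lipschitz in $y$, and is at least $-\log Q_s(a)$. Since $\bar\mu_a\ge b$,
\[
\hat y_a\le y_a+\frac2b(y_a-\bar\mu_a)^2,\qquad
\ell_0(y_a)\le-\log\bar\mu_a-\frac{y_a-\bar\mu_a}{\bar\mu_a}+\frac2{b^2}(y_a-\bar\mu_a)^2 .
\]
Therefore
\begin{align}
\sum_a\bar p_a\big(\ell(y,a)+\log\bar\mu_a\big)
&\le\sum_a\Big(1-\frac{\bar p_a}{\bar\mu_a}\Big)(y_a-\bar\mu_a)+C\|y-\bar\mu\|^2\notag\\
&\le\frac\rho4\|\bar p-\bar\mu\|^2+C\|y-\bar\mu\|^2.\label{eq:loss}
\end{align}

Consider the matrices given by Lemma \ref{lem:local} for the parameters $\theta_s$. Averaging over $i$, and adding the variance of the $L$ draws, gives
\[
\E\|y-\bar\mu\|^2\le(\delta W_s+Mn^4/L)/m+qM^2/L .
\]
Given $c_s$ and $i$, the vector $y$ is independent of $X_i$. By (\ref{eq:ks}), (\ref{eq:loss}) and Lemma \ref{lem:track}, the total loss $\E\sum_s\ell(y,X_i)$ of these matrices exceeds $\E[-\log\mu(X_S)]$, on average, by at most
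\[
\frac\rho2K+C\delta(K+n\xi+n/L)+CM^2n^4/L .
\]
Here $C$ does not depend on $\delta$. Fix $\delta$ with $C\delta\le\rho/2$, which makes $k$ and $M$ constants. Lemma \ref{lem:ogd}, applied to subgradients of the total loss, finds matrices whose expected loss is larger by at most $\xi$. Taking $L$ and $1/\xi$ polynomially large makes the whole excess at most $\rho K+\epsilon$.

Finally, draw one fresh data point and store it as $Z_0$. This leaves the expected loss unchanged. The procedure $Q'$ runs (\ref{eq:track}) from $Z_0$, drawing each new value from $Q_s$. The probability that it generates $x_S$ is the mean of $\prod_sQ_s(x_{i_{s+1}})$ over the hidden process run with the values $x_S$. By Jensen's inequality we may take $\cL'=\E\sum_s-\log Q_s(X_{i_{s+1}})$. Each term lies between $0$ and $\log(2qM/b)$.
\end{proof}

\section{Exact Projection}\label{sec:exact}

It remains to remove the term $\rho K$. Write $P_\theta$ for the block kernel with nothing pinned. Algorithm \ref{alg} repeatedly fits $\theta$ to the current data by contrastive divergence \cite{Hinton}, and then passes the data through $P_\theta$. By Lemma \ref{lem:step}, either this moves the data closer to $\mu$, or $\theta$ predicts the last $m$ variables better than $\mu$ does, by enough to pay for $\rho K$. The sampler applies the kernels in reverse order, and its likelihood is bounded in the manner of \cite{BGS,SWMG}.

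\begin{algorithm}[ht]
\caption{Projection onto the fast-mixing family}\label{alg}
\begin{enumerate}
\item Set $p_0=p$, and draw $t^*$ uniformly from $\{0,\dots,T-1\}$.
\item For $t=0,\dots,T-1$, choose $\theta_t$ by Lemma \ref{lem:ogd} with $v(\theta)=(p_tP_\theta-p_t)f$, and set $p_{t+1}=p_tP_{\theta_t}$. To sample from $p_t$, pass a fresh data point through the earlier kernels.
\item Construct $Q'$ by applying Theorem \ref{thm:approx} to $p_{t^*}$.
\item Output the following sampler $Q$. Draw an ordering, generate $x_S$ from $Q'$, and draw the remaining variables from $\mu_{\theta_{t^*}}(\cdot|x_S)$. Then apply $P_{\theta_{t^*-1}},\dots,P_{\theta_0}$, in this order.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For any positive law $\sigma$, reversibility gives $(\sigma P_\theta)(x)/\mu_\theta(x)=\E[\sigma(x')/\mu_\theta(x')]$ with $x'\sim P_\theta(x,\cdot)$. By Jensen's inequality,
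\[
-\log(\sigma P_\theta)(x)\le\E\big[\theta\cdot(f(x')-f(x))-\log\sigma(x')\big].
\]
Apply this for $t=0,\dots,t^*-1$, and apply Jensen's inequality once more to the ordering. With $X\sim p_{t^*}$,
\[
\E_p[-\log Q]\le\cL:=\sum_{t<t^*}\theta_t\cdot(p_{t+1}-p_t)f+\cL'-\E\log\mu_{\theta_{t^*}}(X_{S^c}|X_S).
\]

Let $\cL^*=\E_p[-\log\mu]$, $K_t=\KL(p_t\|\mu)$ and $a_t=(\theta_t-\theta^*)\cdot(p_{t+1}-p_t)f$. Lemma \ref{lem:ogd} gives $\E\,a_t\le\xi$. Let $G_t$ and $\Gamma_t$ denote $G(p_t)$ and $\Gamma(p_t)$ for the parameter $\theta_t$. We have the identity
\[
\cL^*=\sum_{t<t^*}\theta^*\cdot(p_{t+1}-p_t)f-\E\log\mu(X_S)-\E\log\mu(X_{S^c}|X_S).
\]
The set $S^c$ is a uniform $m$-subset, and $\Gamma_t=G_t-a_t$ by Lemma \ref{lem:step}(b). Subtracting gives
\[
\cL-\cL^*=\sum_{t\le t^*}a_t+\big(\cL'+\E\log\mu(X_S)\big)-G_{t^*}.
\]
By Theorem \ref{thm:approx}, the bracket has conditional mean at most $\rho K_{t^*}+\epsilon$. By Lemma \ref{lem:step}(a), $\rho K_t-G_t\le K_t-K_{t+1}$. This telescopes when averaged over $t^*$, so
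\[
\E\,\cL-\cL^*\le T\xi+\epsilon+K_0/T .
\]
Since $K_0\le Cn$, the choices $T=\lceil Cn/\epsilon\rceil$ and $\xi=\epsilon/T$ give $\E\,\cL\le\cL^*+3\epsilon$.

We now pass to high probability. As $\cL\ge0$ and $\cL^*\le Cn$, Markov's inequality gives $\cL\le\cL^*+4\epsilon$ with probability at least $\epsilon/(Cn)$. Among $\lceil C(n/\epsilon)\log(2/\gamma)\rceil$ independent runs, one satisfies this bound with probability $1-\gamma/2$.

Each $\cL$ is the mean of a polynomially bounded variable that can be simulated from fresh data. Its only term that is not explicit is $\log\mu_{\theta_{t^*}}(X_{S^c}|X_S)$. This is a sum of $m$ logarithms of conditional probabilities, each at least $b$, which can be estimated using Lemma \ref{lem:sampler}. By Hoeffding's inequality, all the values $\cL$ can be estimated to within $\epsilon$ in expected polynomial time, with probability $1-\gamma/2$. The run with the smallest estimate then has
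\[
\KL(p\|Q)-\KL(p\|\mu)\le\cL-\cL^*\le6\epsilon .
\]
Take $\theta^*$ within $\epsilon$ of the infimum, and rescale $\epsilon$.
\end{proof}

\section{Conclusions}

For models of bounded width, fast mixing under conditioning is enough to make a family learnable from arbitrary data. No checkable condition, convexity or degree bound is needed. The result concerns polynomial time in principle: the exponent grows quickly with $\lambda$ and $\chi$, and we make no claim that the algorithm is practical. We leave open whether it suffices for the unconditioned model to mix quickly, and whether the width bound, which also restricts the univariate terms, can be replaced by a bound on a spectral norm.

\section{Appendix}

\subsection{Proof of the Entropy Inequalities}

\begin{proof}[Proof of Lemma \ref{lem:ent}]
Write $\pi=\mu_c$. Draw $z\sim\sigma$ and a uniform ordering $j_1,\dots,j_N$ of $F$. Let $\sigma_s$ and $\pi_s$ be $\sigma$ and $\pi$ conditioned on $z_{j_1},\dots,z_{j_s}$, and put $d_s=\sigma_se-\pi_se$. Let $k_s$ be the expected divergence between their marginals at $j_{s+1}$, and let $R_s=\sum_{t\ge s}k_t=\E\,\KL(\sigma_s\|\pi_s)$. The chi-squared bound on divergence and Pinsker's inequality give
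\begin{equation}\label{eq:ds}
b(N-s)k_s\le\E\|d_s\|^2\le2(N-s)k_s .
\end{equation}

(a) Choose $s<N/2$ with $k_s\le2R_0/N$, and let $i=j_{s+1}$. For a unit vector $v\in\mathbb R^{F\times q}$,
\[
\frac{v\cdot d_0}N=\E\big[v_i\cdot(e_i(z)-\pi e_i)\big]=\E[v_i\cdot d_{s,i}]+\sum_{t<s}\E\big[v_i\cdot(\pi_{t+1}e_i-\pi_te_i)\big].
\]
The first term on the right is at most $\E\|d_s\|/(N-s)\le C\sqrt{R_0}/N$.

In term $t$, condition on the first $t$ variables. Then $i$ and $j=j_{t+1}$ are a uniform pair of distinct remaining variables. Given this pair, the mean of $\pi_{t+1}e_i-\pi_te_i$ is
\[
\sum_a\Cov_{\pi_t}(e_i,e_{j,a})\,\frac{d_t(j,a)}{\pi_t(z_j=a)},
\]
where we used $\sum_a\Cov_{\pi_t}(e_i,e_{j,a})=0$. By (\ref{eq:cov}), the covariance matrix with its diagonal blocks removed has norm at most $\chi+2$. So term $t$ is at most $CN^{-2}\E\|d_t\|\le CN^{-3/2}\sqrt{k_t}$. By Cauchy--Schwarz these terms sum to at most $C\sqrt{R_0}/N$. Hence $\|d_0\|\le C\sqrt{R_0}$.

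(b) Apply (a) to $\sigma_s$ and $\pi_s$, and use (\ref{eq:ds}). This gives $k_s\le C'R_s/(N-s)$ for a constant $C'\ge1$. For $\ell\ge C_0:=2C'$, it follows that
\[
R_{N-\ell}\ge R_0\prod_{j=\ell+1}^N(1-C'/j)\ge R_0(\ell/N)^{C_0}.
\]
The left side of (b) is $R_0-R_{N-\ell}$.

(c) Form $y$ from $z$ by replacing each free coordinate, independently with probability $\zeta\le1/2$, by a uniform symbol. Under $\pi(\cdot|y)$, the law of $z_j$ given $z_{-j}$ is proportional to $\mu(a|z_{-j})\big(\zeta/q+(1-\zeta)1[a=y_j]\big)$. It gives mass at least $b\zeta/q$ to each value, and mass at most $\zeta/b$ to the values other than $y_j$. Changing $z_l$ changes each probability by a factor of at most $e^{4w_{jl}}$. So we may take $R_{jl}=C\zeta w_{jl}$ in Theorem \ref{thm:marton}. Fix a constant $\zeta$ for which $\|R\|\le1/2$. Then
\[
\E\,\KL(\sigma(\cdot|y)\|\pi(\cdot|y))\le C\sum_j\E\,\KL\big(\sigma(\cdot|z_{-j},y)\,\|\,\pi(\cdot|z_{-j},y)\big).
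\]
The channel from $z$ to $y$ is the same under $\sigma$ and $\pi$. By the chain rule, dropping $y$ on the right can only increase each term.

The left side equals $R_0$ minus the divergence between the two laws of $y$. That divergence is at most $\E\,\KL(\sigma_{B^c}\|\pi_{B^c})$, where $B$ is the set of replaced coordinates. If $\zeta N\ge\max(8,2C_0)$, then $|B|\ge\zeta N/2$ with probability at least $1/2$, and (b) applies. Otherwise $N$ is bounded, and $B=F$ with probability at least $1/C$. In both cases the left side is at least $R_0/C$.
\end{proof}

\subsection{Proof of the Block Sampling Bound}

The sampler is a lazy recursion of the kind used in \cite{AJ,LWY}.

\begin{proof}[Proof of Lemma \ref{lem:sampler}]
Up to constants, the factors of $\mu_\theta$ are $e^{-\varphi_A}$, where $\varphi_A=w_A-\theta^A\in[0,2w_A]$. A \emph{submodel} consists of some of these factors, a set $U$ of free variables, and values for the other variables that occur in them. To draw a variable $v\in U$ from its marginal in a submodel, repeat the following round until it accepts.
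\begin{enumerate}
\item Propose a uniform value for $z_v$. Mark each factor $A\ni v$ of the submodel independently with probability $1-e^{-2w_A}$.
\item Form the submodel in which $v$ and all factors containing it are deleted. Recursively draw from it the other free variables of the marked factors, pinning each one before drawing the next. These values are kept for this round only.
\item Each marked factor independently vetoes with probability $(1-e^{-\varphi_A(z)})/(1-e^{-2w_A})$. Accept if there is no veto.
\end{enumerate}
By induction on $|U|$, a proposal is accepted with probability $\E\prod_{A\ni v}e^{-\varphi_A}$, where the mean is over the smaller submodel. This is proportional to the desired marginal, and is at least $e^{-2\lambda}$.

Let $\mathrm{cost}(v,U)$ be the largest expected number of rounds, including recursive ones, over submodels whose free set is contained in $U$. Wald's identity gives
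\[
\mathrm{cost}(v,U)\le e^{2\lambda}\Big(1+2\sum_{j\in U\setminus v}w_{vj}\,\mathrm{cost}(j,U\setminus v)\Big).
\]
So $\mathrm{cost}(v,B)$ is at most $e^{2\lambda}$ times the sum of $\prod_{i=1}^k2e^{2\lambda}w_{v_{i-1}v_i}$ over self-avoiding paths $v=v_0,\dots,v_k$ in $B$. A given path lies in a uniform $m$-set with probability at most $\eta^k$. Hence
\[
\E\sum_{v\in B}\mathrm{cost}(v,B)\le ne^{2\lambda}\sum_{k\ge0}(2e^{2\lambda}r\lambda\eta)^k=2ne^{2\lambda}.
\]
To draw $z_U$, draw and pin its variables one at a time. Each round takes polynomial time apart from its recursive calls.
\end{proof}

\subsection{Proof of the Local Correction Lemma}

We first show that $G$ controls the difference between the local fields of $\theta$ and $\theta^*$. For a function $h$, let $\partial_jh$ be $h$ minus its uniform average over $z_j$, and let $\partial_A=\prod_{j\in A}\partial_j$. For nonempty $A$, let $u_A(z)$ be the vector of values of $\partial_Ag$ as $z_A$ varies with $z_{A^c}$ fixed, and let $|u_A(z)|$ be their root mean square. Then $u_A=0$ for $|A|>r$, and the width bound gives
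\begin{equation}\label{eq:u}
\sum_{A\ni j}|u_A(z)|\le C\qquad\text{for all }j\text{ and }z .
\end{equation}
We write $u_j$ for $u_{\{j\}}$.

\begin{lem}\label{lem:curv}
If $N\ge m$ and $\sigma$ is a law on $c$, then $\sum_{j\in F}\sigma|u_j|^2\le C\big(\KL(\sigma\|\mu_c)+G(\sigma)\big)$.
\end{lem}

\begin{proof}
Fix $B\subseteq F$ and $z_{B^c}$. For $s\in[0,1]$, let $\pi_s$ be the conditional law of $z_B$ under the parameter $\theta^*+s(\theta-\theta^*)\in\Theta$. Put $U=\sum_{\emptyset\ne A\subseteq B}|u_A|^2$.

\emph{Step 1: $\pi_sU\le C\,\Var_{\pi_s}(g)$.} We use auxiliary variables as in \cite{ES}. Scale the factors of $\pi_s$ to functions $\omega_A$ with values in $[1,e^{2w_A}]$, where $w_A$ refers to the interpolated parameter. Given $z\sim\pi_s$, activate each factor independently with probability $1-1/\omega_A(z)$. Let $I$ be the set of variables of $B$ that lie in no active factor. Given $z$, any $A\subseteq B$ of size at most $r$ lies in $I$ with probability at least $e^{-2\lambda r}$.

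The joint weight of $z$ and the active set is the product of $\omega_A(z)-1$ over the active factors. So $z_I$ is uniform, given the active set and $z_{I^c}$. Under this conditioning, write $g=\sum_{A'\subseteq I}g_{A'}$ for the orthogonal (Hoeffding) decomposition. Only sets of size at most $r$ occur, and $\E|u_A|^2=\sum_{A'\supseteq A}\E\,g_{A'}^2$ for $A\subseteq I$. The sum of these over nonempty $A\subseteq I$ is at most $2^r$ times the conditional variance of $g$. Averaging gives $e^{-2\lambda r}\pi_sU\le2^r\Var_{\pi_s}(g)$.

\emph{Step 2: every law $\sigma'$ of $z_B$ satisfies}
\begin{equation}\label{eq:transfer}
\sigma'U\le C\big(\pi_0U+\KL(\sigma'\|\pi_0)\big),\qquad\pi_0U\le C\big(\sigma'U+\KL(\sigma'\|\pi_0)\big).
\end{equation}
We use the entropy method \cite{BLM}. Let $\nabla_lU(z)=\max_a|U(z^{l\to a})-U(z)|$. For $l\in B$ and nonempty $A\subseteq B$, put $Y_{lA}=|u_{A\cup l}(z)|$ if $l\notin A$, and $Y_{lA}=0$ otherwise. Changing $z_l$ moves $u_A$ by at most $2\sqrt q\,Y_{lA}$, so
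\[
\nabla_lU\le C\sum_AY_{lA}\big(|u_A|+Y_{lA}\big).
\]
By (\ref{eq:u}), the row and column sums of $Y$ are bounded, so $\|Y\|\le C$. Also $\sum_AY_{lA}^2\le C$ and $\sum_{l,A}Y_{lA}^2\le rU$. It follows that $\sum_l(\nabla_lU)^2\le CU$.

In functional form, Lemma \ref{lem:ent}(c) says that $\Ent_{\pi_0}(h)\le C\sum_l\pi_0\Ent_l(h)$, where the subscript $l$ means conditioning on $z_{-l}$. For real $t$,
\[
\Ent_l(e^{tU})\le\Cov_l(tU,e^{tU})\le t^2\,\E_l\big[(\nabla_lU)^2e^{tU}\big].
\]
Thus $\psi(t)=\log\pi_0e^{tU}$ satisfies $t\psi'-\psi\le C_2t^2\psi'$ for a constant $C_2$. Integrating $(\psi/t)'\le C_2\psi'$ from zero gives $(1-C_2t)\psi(t)\le t\,\pi_0U$, for $t$ of either sign. Take $t=\pm1/(2C_2)$ in the inequality $t\,\sigma'U\le\psi(t)+\KL(\sigma'\|\pi_0)$ to obtain (\ref{eq:transfer}).

\emph{Step 3.} Let $\kappa=\KL(\pi_1\|\pi_0)$. We have $\KL(\pi_s\|\pi_0)=\int_0^st\,\Var_{\pi_t}(g)\,dt$. So $\KL(\pi_s\|\pi_0)\le\kappa$ for all $s$, and $\Var_{\pi_s}(g)\le2\kappa$ for some $s$. For this $s$, Step 1 and the second part of (\ref{eq:transfer}) give $\pi_0U\le C\kappa$. The first part, with $\sigma'=\sigma(\cdot|z_{B^c})$, then gives
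\[
\sum_{j\in B}\sigma'|u_j|^2\le C\big(\kappa+\KL(\sigma'\|\pi_0)\big).
\]
Average over $z\sim\sigma$ and a uniform $m$-subset $B$ of $F$. The mean of $\kappa$ is $G(\sigma)$, the mean of the last divergence is at most $\KL(\sigma\|\mu_c)$, and each $j\in F$ lies in $B$ with probability at least $\eta/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
Let $w_A$ and $\varphi_A=w_A-\theta^{*A}$ refer to $\theta^*$. Define $V_j(z)\in[0,2\lambda]^q$ by $V_j(z)_a=\sum_{A\ni j}\varphi_A(z^{j\to a})$, and define $V_j'$ in the same way from $\theta$. Let $\omega_j=\sum_ae^{-V_{j,a}}$. This lies in $[e^{-2\lambda},q]$ and does not depend on $z_j$. Let $P_j$ and $P_j'$ be the Gibbs updates of variable $j$ under $\mu$ and $\mu_\theta$. We use the generator
\[
\cA=\sum_{j\in F}\omega_j(P_j-I),
\]
which is reversible for $\mu_c$.

\emph{Step 1: a constant running time suffices.} Let $h$ be the density of $\nu\exp(t\cA)$ with respect to $\mu_c$. The divergence of this law from $\mu_c$ decreases at rate
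\[
\sum_j\mu_c[\omega_j\Cov_j(h,\log h)]\ge e^{-2\lambda}\sum_j\mu_c\Ent_j(h).
\]
Parts (c) and (a) of Lemma \ref{lem:ent} therefore give
\begin{equation}\label{eq:decay}
\|\nu\exp(T\cA)e-\mu_ce\|^2\le C\exp(-T/C)\,\KL(\nu\|\mu_c).
\end{equation}
Below, $C_T$ denotes constants that may also depend on $T$.

\emph{Step 2: comparing the two dynamics.} We compare generators as in Stein's method \cite{BN,RR}. Let $H=\int_0^T\exp(t\cA)e\,dt$, a function of $(z,F)$. For $j\in F$ and $a\in[q]$, let the matrix $J(z)$ have the column $H(z^{j\to a})-H(z)$, and let the vector $\Delta(z)$ have the entry
\[
\Delta_{j,a}=\omega_j\big(\mu(a|z_{-j})-\mu_\theta(a|z_{-j})\big).
\]
Since $\sum_a\Delta_{j,a}=0$, we have $\cA H=J\Delta+\sum_{j\in F}\omega_j(P_j'H-H)$. Also $\exp(T\cA)e=e+\cA H$. Hence
\begin{equation}\label{eq:stein}
\nu\exp(T\cA)e=\nu(e+J\Delta)+\sum_{j\in F}(\nu P_j'-\nu)(\omega_jH).
\end{equation}
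The last sum is small because a time average is locally stationary \cite{LMRRW}. Indeed, let $\sigma_t=P_{\theta,c}^t(z,\cdot)$. Each $j\in F$ lies in the block with probability at least $m/n$, so convexity and the chain rule give
\[
\KL(\sigma_t\|\mu_{\theta,c})-\KL(\sigma_{t+1}\|\mu_{\theta,c})\ge\frac mn\KL(\sigma_t\|\sigma_tP_j').
\]
Summing over $t$ and using Pinsker's inequality gives $\|\nu P_j'-\nu\|_{TV}^2\le Cn/L$. As $\|H\|\le T\sqrt n$, the last sum in (\ref{eq:stein}) has squared norm at most $C_Tn^4/L$.

\emph{Step 3: truncating $J$.} Realize the dynamics as follows. Give each pair $(j,a)$ with $j\in[n]$ a Poisson clock of rate one. When it rings, mark the factors containing $j$ and let them veto the configuration $z^{j\to a}$, with the probabilities used in the proof of Lemma \ref{lem:sampler}. Set $z_j=a$ if $j\in F$ and there is no veto. This happens at rate $e^{-V_{j,a}}$, as required.

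Explore backwards from time $t$, starting with the set $\{i\}$. At each ring of a current member $j$, add the union $\cM$ of the marked factors. Let $\cC_i(t)$ be the set reached at time zero. It does not depend on $z$ or $F$. Given the clocks, the marks and the random numbers used for vetoes, the value of variable $i$ at time $t$ depends only on the restriction of $(z,F)$ to $\cC_i(t)$. By time reversal of the clocks, $\cC_i(t)$ has the law of the corresponding growth process at time $t$.

Let $n_t(l)=\sum_i\E\big[|\cC_i(t)|\,1[l\in\cC_i(t)]\big]$, so that $n_0(l)=1$. A ring at $j\in\cC$ increases $|\cC|\,1[l\in\cC]$ by at most $|\cM|$ if $l\in\cC$, and by at most $(|\cC|+|\cM|)1[l\in\cM]$ otherwise. The marks are independent, so $\E|\cM|\le C$ and $\E[(1+|\cM|)1[l\in\cM]]\le Cw_{jl}$ for $l\ne j$. Therefore
\[
\frac{d}{dt}n_t(l)\le Cn_t(l)+C\sum_jw_{jl}\,n_t(j),
\]
which gives $n_t(l)\le\exp(Ct)$.

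Splitting according to the value $A$ of $\cC_i(t)$ gives $H_i=\sum_{A\ni i}H_{i,A}$. Here $H_{i,A}$ depends only on $z_A$ and $F\cap A$, and its entries lie between $0$ and $h_{i,A}=\int_0^T\Pr[\cC_i(t)=A]\,dt$. We have shown that
\begin{equation}\label{eq:cluster}
\sum_i\sum_{A\ni l}|A|\,h_{i,A}\le C_T\qquad\text{for every }l .
\end{equation}
Taking $l=i$ shows also that $\sum_A|A|\,h_{i,A}\le C_T$ for every $i$.

Let $\tilde J$ be defined like $J$, keeping only the terms with $|A|\le k_0$. The entries of block $(i,j)$ of $J$ are bounded by $\sum_{A\ni j}h_{i,A}$. Those of $J-\tilde J$ are bounded by the same sum restricted to $|A|>k_0$. By (\ref{eq:cluster}), the absolute row and column sums of both matrices are at most $C_T$, and the column sums of $J-\tilde J$ are at most $C_T/k_0$. Schur's test gives, for all $z$ and $F$,
\[
\|J\|\le C_T,\qquad\|J-\tilde J\|\le C_T/\sqrt{k_0}.
\]

\emph{Step 4: approximating $\Delta$.} The conditional laws of $z_j$ under $\mu$ and $\mu_\theta$ are the softmax of $-V_j$ and of $-V_j'$. The vector $u_j$ is $V_j-V_j'$ minus its average, and the Jacobian of the softmax annihilates constant vectors. Integrating this Jacobian along a segment gives
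\[
\Delta_j=\Psi(V_j,V_j')\,u_j
\]
for a fixed continuous matrix function $\Psi$ on $[0,2\lambda]^{2q}$. By Weierstrass's theorem, there is a matrix of polynomials $\tilde\Psi$ within $\delta'\le1$ of $\Psi$ on this cube. Put $\tilde\Delta_j=\tilde\Psi(V_j,V_j')u_j$ for $j\in F$. Then $\|\Delta_j-\tilde\Delta_j\|\le C\delta'|u_j|$ and $\|\tilde\Delta_j\|\le C|u_j|$.

\emph{Step 5: conclusion.} Set $\Phi=e+\tilde J\tilde\Delta$. At every $z$,
\[
\|J\Delta-\tilde J\tilde\Delta\|^2\le C_T\big(\delta'^2+1/k_0\big)\sum_{j\in F}|u_j|^2 .
\]
Combining this with (\ref{eq:decay}), (\ref{eq:stein}) and Lemma \ref{lem:curv} gives
\[
\|\nu\Phi-\mu_ce\|^2\le\Big(C\exp(-T/C)+C_T\big(\delta'^2+1/k_0\big)\Big)\big(\KL(\nu\|\mu_c)+G(\nu)\big)+C_Tn^4/L .
\]
Choose first $T$, and then $\delta'$ and $k_0$, so that the first factor is at most $\delta$.

It remains to check the form of $\Phi$. We have
\[
\Phi_i=e_i+\sum_{|A|\le k_0}\ \sum_{j\in A}\ \sum_a1[j\in F]\,\big(H_{i,A}(z^{j\to a})-H_{i,A}(z)\big)\,\big(\tilde\Psi(V_j,V_j')u_j\big)_a .
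\]
Each entry of the difference of $H_{i,A}$ is a combination of $k_0$-local indicators with coefficient norm at most $(2q)^{k_0}h_{i,A}$. By the width bound, each entry of $V_j$, $V_j'$ and $u_j$ is a combination of $r$-local indicators with coefficient norm at most $C$. Under multiplication, localities at most add and coefficient norms at most multiply. Since $\tilde\Psi$ is fixed and $\sum_A|A|\,h_{i,A}\le C_T$, this gives $k$ and $M$ that do not depend on $n$.
\end{proof}

\end{document}
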